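# How Much Can Resetting Shrink a Scaled Graph? Sharp Inner Bounds for SISO Reset Systems with Conic Flow Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mild conditions, the scaled graph of a reset system lies in the filled scaled graph of its base linear system, whatever the reset condition. We determine how far this bound can be tightened for single-input single-output systems with a stable base linear system and a conic flow set. If the feedthrough lies strictly inside the flow sector, the closed scaled graph of the reset system contains an explicit contraction of the base linear one, for every order, reset map and dwell time. At each nonreal point, a third-order system shows that this contraction is optimal. On the part of the base linear graph inside the sector, we obtain a sharp uniform contraction factor, which equals $\pi/(\pi+2)$ for a centered feedthrough. With the feedthrough on the boundary of the sector, no uniform bound exists. There are passive base linear systems of order $2N+1$, with scaled graph inside the sector, whose gain is divided by at least $N^{1/4}/72$ when resets are added.

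## I. Introduction

Resetting the state of a controller can give closed-loop behavior that no linear time-invariant (LTI) controller achieves [2]. Scaled graphs (SGs) make such nonlinear loops accessible to graphical stability tests [3], [4]. Since the SG of a reset system is rarely known exactly, these tests are applied to over-approximations. Those are obtained from linear matrix inequalities (LMIs) in [5], [6] and used for design in [7].

A much simpler over-approximation was recently given by de Groot, Heemels and van den Eijnden [1]. Extending the passivity result of [8], they bound the SG of a reset system by the SG of its base linear system (BLS), with the holes filled in. Their bound ignores the reset condition, although that condition is what distinguishes the controller from a linear one. This raises the question of how much a finer analysis could gain. An answer requires inner bounds. Exact descriptions and containment tests are available for LTI systems [3], [9]–[11], but we know of no general inner bound for reset systems.

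We answer the question for single-input single-output (SISO) systems with a stable BLS and the conic flow sets used for design in [1]. There are three contributions.

First, we prove a reverse inclusion. If the feedthrough is strictly inside the flow sector, each point of the base linear SG yields a point of the closed reset SG through an explicit contraction toward the feedthrough. For a centered feedthrough, points in the sector retain at least 78% of their distance to it. For the controller designed in [1], they retain at least 95%.

Second, we show that the contraction is optimal. For a family of reset systems we compute the closed SG exactly along one circle, and it ends at the predicted point.

Third, we let the feedthrough approach the boundary of the sector. The resulting degradation of the inner bound has the correct order for the gain. On the boundary itself, the bound of [1] is arbitrarily conservative, even for passive systems.

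The inner bound combines three known devices: chattering or dither [12], [13], convexity through time shifts [14], and Gaussian rounding in the spirit of [15]. The closest earlier statement known to us concerns a different pointwise constraint: restricting an LTI system to nonnegative inputs lowers its gain by a factor of at most $\sqrt2$ [16].

## II. Background and preliminaries

For real $r$, let $[r]_-=\max(-r,0)$. The patch of a compact set $X\subset\mathbb C$, written $\operatorname{patch}(X)$, is the complement of the unbounded component of $\mathbb C\setminus X$. The mean of a $2\pi$-periodic function is denoted by $\operatorname{av}$. The letter $c$ denotes positive constants that may change from line to line.

### A. Signals and scaled graphs

Inputs and outputs are real scalar signals on $[0,\infty)$. A pair $u,y\in\mathcal L_2$ with $u\ne0$ determines two conjugate points $z,\bar z$ by
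$$\operatorname{Re}z=\langle u,y\rangle/\|u\|^2,\qquad |z|=\|y\|/\|u\|.$$
The soft graph $\operatorname{SG}(H)$ of a system $H$ consists of these points for all its input-output pairs in $\mathcal L_2$. The hard graph $\operatorname{SG}_e(H)$ is defined in the same way from pairs truncated to $[0,T]$, $T>0$. Zero inputs are excluded, and overlines on sets denote closures. Letting $T\to\infty$ gives $\operatorname{SG}(H)\subseteq\overline{\operatorname{SG}}_e(H)$. The $\mathcal L_2$-gain of $H$ is $\|H\|$.

### B. Reset systems

We use the time-regularized model of [1],
$$\mathcal R:\ \begin{cases}\dot x=Ax+Bu,\quad \dot\tau=1,&\text{if }Q(u,y)\ge0\text{ or }\tau\le\delta,\\ x^+=Rx,\quad \tau^+=0,&\text{if }Q(u,y)\le0\text{ and }\tau\ge\delta,\\ y=Cx+Du,\end{cases}\tag{1}$$
with $x(0)=0$, $\tau(0)=0$, dwell time $\delta>0$, and
$$Q(u,y)=(y-k_-u)(k_+u-y),\qquad k_-<k_+.$$
The form $-k_1y^2+2uy+k_2u^2$ of [1, Sec. IV-B] equals $k_1Q$ with $k_\pm=(1\pm\sqrt{1+k_1k_2})/k_1$, provided $k_1>0$ and $k_1k_2>-1$.

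We need only the following facts about solutions. The resets are at least $\delta$ apart and cut time into *flow intervals*, on which the differential equation holds almost everywhere. We have $Q(u,y)\ge0$ almost everywhere outside $\mathcal W=\{t\mid\tau(t)\le\delta\}$. No reset occurs while $Q(u,y)>0$.

Throughout, $A$ is Hurwitz. We write
$$G(s)=C(sI-A)^{-1}B+D,\qquad X=\overline{\operatorname{SG}}(G),\qquad \mathcal P=\operatorname{patch}(X).$$
The bound under study is [1, Corollary 1]: if $(A,B)$ is controllable and $R=\alpha I$ with $|\alpha|\le1$, then
$$\operatorname{SG}(\mathcal R)\cup\operatorname{SG}_e(\mathcal R)\subseteq\mathcal P.\tag{2}$$

Let $\mathcal S$ be the closed disk with diameter $[k_-,k_+]$. The points of a pair $(u,y)$ lie in $\mathcal S$ exactly when $\int Q(u,y)\,dt\ge0$. A system that respected the flow condition at all times would therefore have its SG in $\mathcal S$. We ask how much of $X\cap\mathcal S$ can be lost as well.

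## III. Inner bounds from base linear SGs

In this section the feedthrough is strictly inside the sector:
$$a:=D-k_->0,\qquad b:=k_+-D>0.\tag{3}$$
We set $q=Q/(ab)$, so that $q(1,D)=1$.

### A. Contraction toward the feedthrough

Define
$$L(z)=(\operatorname{Re}z-D,\ |z-D|^2).$$
This map identifies conjugate points and sends $\mathbb C$ onto the convex set $\{(l_1,l_2)\mid l_2\ge l_1^2\}$. Straight lines correspond to vertical lines or to circles centered on the real axis. For the points of a pair $(u,y)$,
$$L(z)=\big(\langle u,y-Du\rangle,\ \|y-Du\|^2\big)/\|u\|^2.\tag{4}$$
By [3], [9], $L(X)$ is the convex hull of the points $L(G(j\omega))$, $\omega\in[0,\infty]$. In particular, $D\in X$.

For $\theta\in[0,1]$, define the conjugate pair $\mathcal T_\theta z$ by
$$L(\mathcal T_\theta z)=\theta L(z).$$
Thus $\mathcal T_\theta$ moves $z$ toward $D$ along a hyperbolic geodesic, and $|\mathcal T_\theta z-D|=\sqrt\theta\,|z-D|$.

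Let $\varphi\in[0,\pi]$ be the angle between the complex numbers $z-k_-$ and $k_+-z$, with $\varphi=0$ at $z=k_\pm$. Define the continuous function
$$\psi(z)=\frac{|z-k_-|\,|k_+-z|}{\pi ab}(\sin\varphi-\varphi\cos\varphi).$$
It vanishes on $[k_-,k_+]$. Since $|z-k_-||k_+-z|\sin\varphi=(a+b)|\operatorname{Im}z|$, for nonreal $z$ we have
$$\psi(z)=\frac{a+b}{\pi ab}\,|\operatorname{Im}z|\,(1-\varphi\cot\varphi).\tag{5}$$
The next lemma identifies $\psi$ as a mean violation of the flow condition.

**Lemma 1.** *For every $z\in\mathbb C$,*
$$\psi(z)=2\operatorname{av}_t\big[q(\cos t,\operatorname{Re}(ze^{jt}))\big]_-.$$
*Moreover, $\psi(z)=\mathbb E[q(u,y)]_-$ for a centered Gaussian pair with $\mathbb Eu^2=1$, $\mathbb Euy=\operatorname{Re}z$ and $\mathbb Ey^2=|z|^2$.*

*Proof.* For some $t_0$,
$$Q(\cos t,\operatorname{Re}(ze^{jt}))=\tfrac12|z-k_-||k_+-z|\big(\cos\varphi+\cos(2t+t_0)\big).$$
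The mean of $[\cos\varphi+\cos t]_-$ is $(\sin\varphi-\varphi\cos\varphi)/\pi$, which gives the first claim. The Gaussian pair has the law of $\varrho\,(\cos t,\operatorname{Re}(ze^{jt}))$, with $t$ uniform and $\varrho$ an independent Rayleigh variable with $\mathbb E\varrho^2=2$. ∎

### B. The reverse inclusion

**Theorem 1.** *Consider (1) with $A$ Hurwitz and (3), and with any $R$ and $\delta$. Then*
$$\mathcal T_\theta z\in\overline{\operatorname{SG}}(\mathcal R)\quad\text{for all }z\in X\text{ and }0\le\theta\le\frac1{1+\psi(z)}.$$
*The convex hull of these points, taken in the coordinates $L$, also lies in $\overline{\operatorname{SG}}(\mathcal R)$.*

The proof is given in Appendix A. On $\mathcal S$ we have $\varphi\le\pi/2$ and $|\operatorname{Im}z|\le(a+b)/2$, with equality in both at the top of the disk. Hence (5) gives
$$\theta_*:=\min_{z\in\mathcal S}\frac1{1+\psi(z)}=\frac{2\pi ab}{2\pi ab+(a+b)^2}.$$

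**Corollary 1.** *Under the assumptions of Theorem 1, let $0\le\theta\le1/(1+\max_{X\cap\mathcal S}\psi)$. The choice $\theta=\theta_*$ is always allowed. Then:*

i) $\mathcal T_\theta(X\cap\mathcal S)\subseteq\overline{\operatorname{SG}}(\mathcal R)$.

ii) *If also $X\subseteq\mathcal S$, $(A,B)$ is controllable, and $R=\alpha I$ with $|\alpha|\le1$, then*
$$\mathcal T_\theta(\mathcal P)\subseteq\operatorname{patch}(\overline{\operatorname{SG}}(\mathcal R))\subseteq\mathcal P.$$

*Proof.* Part i) follows from Theorem 1, and the last inclusion in ii) from (2).

Let $z_0\le D\le z_1$ be the smallest and largest real points of $X$, and let $\Delta$ be the closed disk with diameter $[z_0,z_1]$. We first show that $\mathcal P\subseteq X\cup\Delta$. The set $L(\Delta)$ is the cap cut off by the chord from $L(z_0)$ to $L(z_1)$. This chord lies in the convex set $L(X)$, so $L(X\cup\Delta)$ is convex.

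A point outside $X\cup\Delta$ can therefore be separated from it by a line in the coordinates $L$. The point then lies in an open disk, disk exterior or half-plane that is symmetric about the real axis and misses $X\cup\Delta$. This connected set meets the real axis outside $[z_0,z_1]$, and from there a real ray reaches infinity without meeting $X$. Hence the point is not in $\mathcal P$.

Since $\psi(z_0)=\psi(z_1)=0$, the convexity statement of Theorem 1 gives $\partial\Delta\subseteq\overline{\operatorname{SG}}(\mathcal R)$. Thus $\mathcal T_\theta\Delta\subseteq\Delta\subseteq\operatorname{patch}(\overline{\operatorname{SG}}(\mathcal R))$. Together with i), this proves ii). ∎

Some remarks follow.

1. The factor $\theta_*$ does not depend on the order or the dynamics of the BLS. For $a=b$ it equals $\pi/(\pi+2)$.
2. For $a=b$, the connected set $X$ contains a point at distance $\min(a,\|G-D\|)$ from $D$. Therefore
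$$\|\mathcal R-D\|\ge\sqrt{\pi/(\pi+2)}\,\min(a,\|G-D\|).$$
3. The proof uses rapidly switching inputs that never trigger a reset. The definition of the SG admits them, although they need not occur in a given loop. Theorem 1 is thus a limit on SG analysis, and does not limit what resets can achieve in closed loop.

### C. Sharpness

For nonreal $z$, let $\Gamma_z$ be the circle or vertical line through $D$, $z$ and $\bar z$. It consists of the points whose image under $L$ is a nonnegative multiple of $L(z)$.

**Theorem 2.** *Fix $k_-<D<k_+$ and a nonreal $z$. There is a minimal stable BLS of order three, with feedthrough $D$ and $z\in X$, with the following property. For every $\delta>0$ and every $R=\alpha I$ with $|\alpha|<1$, each of the sets $\overline{\operatorname{SG}}(\mathcal R)$, $\overline{\operatorname{SG}}_e(\mathcal R)$ and $\operatorname{patch}(\overline{\operatorname{SG}}(\mathcal R))$ meets $\Gamma_z$ exactly in*
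$$\{\mathcal T_\theta z\mid 0\le\theta\le1/(1+\psi(z))\}.$$
*If $z$ is interior to $\mathcal S$ and $(b-a)(\operatorname{Re}z-D)\ge0$, the same holds for a BLS, possibly of higher order, that also satisfies $X\subseteq\mathcal S$.*

The proof is given in Appendix B. Theorem 2 shows that $\psi$ cannot be lowered at any nonreal point. Now let $z$ approach the top of $\mathcal S$ from below, so that $\operatorname{Re}z-D=(b-a)/2$. It follows that, for every $k_-<D<k_+$, $\theta_*$ is the largest factor valid for all systems in either part of Corollary 1. This concerns the set inclusions. We do not claim that the constant in the gain estimate of remark 2 is optimal.

## IV. Consequences for stability analysis

### A. Separation margins

The test in [1, Theorem 3] measures the distance from $\mathcal P$, scaled by a homotopy parameter, to the inverse SG of the negated plant. We can bound what is gained by using the exact SG in place of $\mathcal P$.

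**Corollary 2.** *Assume that $A$ is Hurwitz, (3) holds, and $X\subseteq\mathcal S$. For every nonempty $Z\subset\mathbb C$ disjoint from $\mathcal P$,*
$$\operatorname{dist}(Z,\operatorname{SG}(\mathcal R))\le\operatorname{dist}(Z,\mathcal P)+\frac{a+b}{2\pi ab}\,\|G-D\|^2\sup_{z\in X\setminus\mathbb R}(1-\varphi\cot\varphi).$$
*The supremum is at most one, and is read as zero over an empty set.*

*Proof.* Since $\partial\mathcal P\subseteq X$, we have $\operatorname{dist}(Z,\mathcal P)=\operatorname{dist}(Z,X)$. Real points of $X$ belong to $\overline{\operatorname{SG}}(\mathcal R)$.

For nonreal $z\in X$, let $z'$ be the point $\mathcal T_{1/(1+\psi(z))}z$ on the same side of the real axis. The numbers $w=1/(z-D)$ and $w'=1/(z'-D)$ have equal real parts, and $|w'|^2=(1+\psi(z))|w|^2$. Hence
$$|w'-w|\le\frac{\psi(z)|w|^2}{2|\operatorname{Im}w|}=\frac{\psi(z)}{2|\operatorname{Im}z|}.$$
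Now use $|z'-z|\le|z-D|^2|w'-w|$ and (5). ∎

### B. Feedthrough near or on the boundary

The factor $\theta_*$ tends to zero as $D$ approaches $k_-$. The next result shows that this rate is correct for the gain, and hence for the size of the whole SG.

**Theorem 3.** *Let $k_-=-a$, $k_+=1$ and $R=0$, with $a\in[0,1]$ and $\delta\in(0,1]$. Let the BLS be a minimal realization of*
$$G(s)=-\frac{s^2+s+1}{2s^3+3s^2+s+1}.$$
*Then $G(j)=(1+2j)/5\in X\cap\mathcal S$, and for an absolute constant $c$,*
$$a/9\le\|\mathcal R\|^2\le c\,(a+\delta).$$

In this example part of $X$ lies outside $\mathcal S$. On the boundary, a collapse occurs even when all of $X$ is in $\mathcal S$, and for every dwell time.

**Theorem 4.** *For every $\delta>0$ and integer $N\ge1$, there is a minimal, stable, strictly proper BLS of order $2N+1$ such that:*

i) *$\|G\|\ge1/2$, and $X$ lies in the disk with diameter $[0,\bar k]$ for some finite $\bar k$. In particular, the BLS is passive.*

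ii) *For $R=0$, $k_-=0$ and every $k_+>0$, we have $\|\mathcal R\|\le36N^{-1/4}$. The same bound holds for $Q(u,y)=uy$, and on every finite horizon.*

The proofs are given in Appendices C and D. Theorem 4 has two consequences.

1. Take $k_+\ge\bar k$. Consider a certificate $\dot V\le\gamma^2u^2-y^2-\lambda Q(u,y)$ for all $(x,u)$, with quadratic $V$ and $\lambda\ge0$. Averaging it along sinusoids of the BLS gives $\gamma\ge\|G\|$. Such S-procedure certificates therefore overestimate the gain by a factor of at least $N^{1/4}/72$, as does (2).
2. A scaled all-pass plant $H_1$ with $H_1(j)=-1/G(j)$ has gain at most $2$ and gives the base linear negative feedback loop a pole at $j$. No test that ignores the reset condition can certify this loop. Yet the reset loop satisfies the small-gain condition once $N^{1/4}>72$.

## V. Example

The controller designed in [1, Sec. V] has
$$G(s)=0.1+\frac{0.055}{s^2+s+1},\qquad R=0,\qquad k_-=0,\qquad k_+=2/6.2.$$
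Thus $a=0.1$, $b>0.2225$ and $(a+b)/(\pi ab)<4.62$. Since $\|G-D\|=0.11/\sqrt3<0.0636$, we have $X\subseteq\mathcal S$. On $X$,
$$\varphi\le\arcsin(0.0636/a)+\arcsin(0.0636/b)<0.98.$$
Therefore $1-\varphi\cot\varphi<0.343$, and (5) gives $\psi<0.101$.

Corollary 1 ii) now holds with $\theta=0.905$, for which $\sqrt\theta>0.95$. Corollary 2 shows that the exact SG raises a positive separation margin by less than $0.0033$, for any plant and any dwell time. No refined over-approximation can gain more for this controller.

## VI. Conclusions

For SISO reset systems with a stable BLS and a conic flow set, the position of the feedthrough governs how conservative the base linear bound can be. Strictly inside the sector, the part of the base linear SG in $\mathcal S$ survives up to a sharp factor that is independent of the dynamics. On the boundary, resets can shrink the SG by an unbounded factor. Multivariable systems and the optimal dependence on the order in Theorem 4 are left open.

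## Appendix A: Proof of Theorem 1

For $v\in\mathcal L_2$, put $y_v=Gv$ and
$$J(v)=\Big(\|v\|^2+\int_0^\infty[q(v,y_v)]_-\,dt,\ \ \langle v,y_v-Dv\rangle,\ \ \|y_v-Dv\|^2\Big).$$
The map $J$ is continuous on $\mathcal L_2$ and homogeneous of degree two. Let $\mathcal K\subset\mathbb R^3$ be the closure of
$$\{J(v)+(\varepsilon,0,0)\mid v\in\mathcal L_2,\ \varepsilon\ge0\}.$$

**Step 1: if $(J_0,J_1,J_2)\in\mathcal K$ and $J_0>0$, then $(J_1,J_2)/J_0\in L(\overline{\operatorname{SG}}(\mathcal R))$.**

The set $L(\overline{\operatorname{SG}}(\mathcal R))$ is closed. It thus suffices to treat $J(v)+(\varepsilon,0,0)$ with $\varepsilon>0$ and $v$ continuous and compactly supported. Choose $\lambda>0$ with $\|e^{At}\|\le ce^{-2\lambda t}$, and set
$$d=[q(v,y_v)]_-,\qquad m(t)=2\lambda\varepsilon e^{-2\lambda t}.$$
Because $q(1,D)=1$,
$$q(v+h,y_v+Dh)=h^2+\ell h+q(v,y_v),$$
where $\ell$ is linear in $(v,y_v)$. The equation
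$$h^2+\ell h=d+m\tag{6}$$
has continuous roots $h_-(t)<0<h_+(t)$, both of size $O(e^{-\lambda t})$.

On each interval $[i/k,(i+1)/k)$, let $h_k$ equal first $h_+$ and then $h_-$. Choose the switching time so that $h_k$ has zero integral over the interval. The primitive $H_k(t)=\int_0^th_k$ is then $O(e^{-\lambda t}/k)$, uniformly in $t$. In particular, the bounded sequence $h_k$ tends weakly to zero in $\mathcal L_2$. The state generated by $h_k$ is
$$BH_k(t)+\int_0^tAe^{A(t-s)}BH_k(s)\,ds=O(e^{-\lambda t}/k).$$
The response of the BLS to $u_k=v+h_k$ is therefore $y_k=y_v+Dh_k+O(e^{-\lambda t}/k)$. By (6),
$$q(u_k,y_k)=q(v,y_v)+d+m+O(e^{-2\lambda t}/k).$$
Since $q(v,y_v)+d\ge0$, this is positive for all $t$ once $k$ is large. No reset occurs, so $y_k$ is also the response of $\mathcal R$.

Using (6) again,
$$\|u_k\|^2=\|v\|^2+\int(d+m)\,dt+\langle2v-\ell,h_k\rangle\ \longrightarrow\ \|v\|^2+\int d\,dt+\varepsilon.$$
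Moreover, $y_k-Du_k\to y_v-Dv$ strongly and $u_k\to v$ weakly. The claim follows from (4).

**Step 2: $\mathcal K$ is a convex cone.**

By homogeneity, $\mathcal K$ is a cone. For $p,p'\in\mathbb R^2$,
$$\big|[q(p+p')]_--[q(p)]_--[q(p')]_-\big|\le c|p||p'|.$$
Indeed, if $|p'|\le|p|$, the left side is at most $|q(p+p')-q(p)|+|q(p')|$. The other integrands in $J$ are quadratic forms and obey the same estimate.

Extend all signals by zero to negative times. For $\mathcal L_2$ signals $p,p'$, the integral of $|p(t)||p'(t-T)|$ tends to zero as $T\to\infty$. Hence $J(v+v'(\cdot-T))\to J(v)+J(v')$, so $\mathcal K$ is closed under addition.

**Step 3: $(1+\psi(z),L(z))\in\mathcal K$ for every $z\in X$.**

By continuity, assume that $z$ is generated by an input $v$ with $\|v\|=1$. Put $p=(v,y_v)^\top$ and $\Sigma=\int_0^\infty pp^\top dt$. With a standard Wiener process $W$, define the random element of $\mathcal L_2$
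$$\tilde v=\int_0^Tv(\cdot-s)\,dW_s.$$
By linearity and time invariance, $(\tilde v(t),y_{\tilde v}(t))$ is, for almost every $t$, centered Gaussian with covariance
$$\Sigma_T(t)=\int_{t-T}^tpp^\top ds.$$
Fubini's theorem gives $\int_0^\infty\Sigma_T(t)\,dt=T\Sigma$.

Let $\Psi(\Sigma')$ be the expectation of $[q]_-$ under the centered Gaussian law with covariance $\Sigma'$. This function is continuous, $0\le\Psi(\Sigma')\le c\operatorname{tr}\Sigma'$, and $\Psi(\Sigma)=\psi(z)$ by Lemma 1. For $t\le T$ we have $\Sigma_T(t)=\int_0^tpp^\top ds$, which tends to $\Sigma$ as $t\to\infty$. Consequently,
$$\frac1T\int_0^T\Psi(\Sigma_T(t))\,dt\to\psi(z),\qquad \frac1T\int_T^\infty\operatorname{tr}\Sigma_T(t)\,dt\to0.$$
Thus $\mathbb EJ(\tilde v)/T\to(1+\psi(z),L(z))$. The closed convex cone $\mathcal K$ contains each $\mathbb EJ(\tilde v)/T$, and hence the limit.

Finally, $\mathcal K$ is invariant under increasing the first coordinate. The convex set $\{l\mid(1,l)\in\mathcal K\}$ therefore contains $\theta L(z)$ for $0\le\theta\le1/(1+\psi(z))$. Step 1 completes the proof. ∎

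## Appendix B: Proof of Theorem 2

We begin with two tools that are used again in Appendix D. If $p_i=\zeta2^{-i}$ with $\zeta>0$, then summing two geometric series gives, for real $\nu\ne0$,
$$\sum_i\frac{p_i|\nu|}{p_i^2+\nu^2}\le\sum_i\min\Big(\frac{p_i}{|\nu|},\frac{|\nu|}{p_i}\Big)\le4.\tag{7}$$

**Lemma 2.** *Let $F:\mathbb C\to\mathbb R$ be continuous and positively homogeneous of degree two, with mean $\bar F$ on the unit circle. There is a constant $c_F$ such that, whenever $\dot Y=jY+f$ on $[t_0,t_1]$,*
$$\Big|\int_{t_0}^{t_1}\big(F(Y)-\bar F|Y|^2\big)dt\Big|\le c_F\Big(|Y(t_0)|^2+|Y(t_1)|^2+\int_{t_0}^{t_1}|Y||f|\,dt\Big).$$

*Proof.* The function $U(\varrho e^{j\vartheta})=\varrho^2\int_0^\vartheta(F(e^{js})-\bar F)\,ds$ is continuously differentiable on the plane, with gradient $O(\varrho)$. Hence $\frac d{dt}U(Y)=F(Y)-\bar F|Y|^2+O(|Y||f|)$. Integrate. ∎

**Construction.** Replacing $z$ by $\bar z$ if necessary, write
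$$z=D+\frac{\sigma}{\kappa+j\beta},\qquad \sigma=\pm1,\quad\kappa\ge0,\quad\beta>0.$$
For $\gamma>0$ and distinct $p_1,\dots,p_N>0$, consider the BLS with a real state $\eta$ and complex states $Y_i$:
$$\begin{aligned}\beta\dot\eta&=u-\kappa\eta-\gamma\textstyle\sum_in_i,&n_i&=\eta-\operatorname{Re}Y_i,\\ \dot Y_i&=jY_i+p_in_i,&y&=Du+\sigma\eta.\end{aligned}\tag{8}$$
Its transfer function is $G=D+\sigma/w$, where
$$w(s)=\kappa+\beta s+\gamma\sum_{i=1}^N\frac{s^2+1}{s^2+p_is+1}.$$
The degree of $w$ is $2N+1$, so (8) is minimal. On the imaginary axis the $i$th fraction equals $j\Omega/(j\Omega+p_i)$, with $\Omega=\omega-1/\omega$. Thus $\operatorname{Re}w>0$ on the closed right half-plane, except possibly at $\pm j$, where $w=\kappa\pm j\beta\ne0$. Hence the BLS is stable and $G(j)=z$. For $N=1$ its order is three.

The function $V=\beta\eta^2/2+\gamma\sum_i|Y_i|^2/(2p_i)$ satisfies
$$u\eta-\kappa\eta^2=\dot V+\gamma\textstyle\sum_in_i^2\tag{9}$$
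along flows. For a solution of $\mathcal R$ on $[0,T]$ with states $x_l$ just before the resets, this gives
$$\langle u,\eta\rangle-\kappa\|\eta\|^2=\gamma\sum_i\|n_i\|^2+V(x(T))+(1-\alpha^2)\sum_lV(x_l).\tag{10}$$
Here and below, norms and integrals are taken over $[0,T]$.

**Exactness on $\Gamma_z$.** Theorem 1 gives one inclusion. For the other, take a sequence of finite-horizon solutions whose points (4) converge to $\theta L(z)$, with $\theta>0$. We must show that $\theta\le1/(1+\psi(z))$.

Normalize $\|\eta\|=1$. Since $L(z)=(\sigma\kappa,1)/(\kappa^2+\beta^2)$,
$$\langle u,\eta\rangle\to\kappa,\qquad\|u\|^2\to(\kappa^2+\beta^2)/\theta.\tag{11}$$
Let $E$ be the sum of $|x|^2$ over the endpoints of all flow intervals. By (10), $E\to0$ and $\|n_i\|\to0$.

Write $Y=Y_1$, $n=n_1$ and $\xi=\operatorname{Re}Y$, so that $\|\xi\|\to1$. Apply Lemma 2 with $F=(\operatorname{Re}Y)^2$ and sum over the flow intervals:
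$$\big|\|\xi\|^2-\tfrac12\|Y\|^2\big|\le c(E+\|Y\|\|n\|).$$
It follows that $\|Y\|^2\to2$. A second application gives, for every $F$ as in the lemma,
$$\int F(Y)\,dt\to2\bar F.\tag{12}$$

The set $\mathcal W$ consists of initial pieces of flow intervals, each of length at most $\delta$. Integrating the equation for $Y$ on these pieces yields $\int_{\mathcal W}|Y|^2\le c(\delta E+\delta^2\|n\|^2)\to0$. Therefore $\int_{\mathcal W}\eta^2\to0$.

Write
$$\hat q(u,\eta):=q(u,Du+\sigma\eta)=u^2+c_1u\eta-\eta^2/(ab),\qquad c_1=\sigma(b-a)/(ab).$$
This is nonnegative almost everywhere outside $\mathcal W$, and at least $-c\eta^2$ everywhere. Fix a smooth function $\chi$ of $\arg Y$ with values in $[0,1]$, and put $\chi=0$ at $Y=0$. Then $\int\chi\hat q(u,\eta)\ge-o(1)$. Since $\|\eta-\xi\|\to0$ and $\|u\|$ is bounded,
$$\|u\|^2\ge\int\big(u^2-\chi\hat q(u,\xi)\big)dt-o(1).\tag{13}$$

Substituting $\eta=\xi+n$ in (8) gives $u=v+h$, where
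$$v=\operatorname{Re}((\kappa+j\beta)Y),\qquad h=\beta\dot n+r,\qquad\|r\|\to0.$$
Expanding the squares,
$$u^2-\chi\hat q(u,\xi)=v^2-\chi\hat q(v,\xi)+h\,g(Y)+(1-\chi)h^2,\tag{14}$$
with $g(Y)=2v-\chi\cdot(2v+c_1\xi)$. The function $g$ is positively homogeneous of degree one and smooth away from zero, so it is Lipschitz. Integration by parts on each flow interval gives
$$\Big|\int\dot n\,g(Y)\,dt\Big|\le c\big(E+\|n\|(\|Y\|+\|n\|)\big)\to0.$$
Hence $\int hg(Y)\to0$. The last term in (14) is nonnegative, so (12) and (13) give
$$\lim\|u\|^2\ge2\operatorname{av}\big(v^2-\chi\hat q(v,\xi)\big),$$
where the mean is over $|Y|=1$.

Now let $\chi$ approximate the indicator of $\{\hat q(v,\xi)<0\}$. Since $Dv+\sigma\xi=\operatorname{Re}(z(\kappa+j\beta)Y)$, Lemma 1 shows that the right side tends to $(\kappa^2+\beta^2)(1+\psi(z))$. Comparison with (11) proves the bound on $\theta$. This settles the hard SG, and hence also the soft SG.

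By (10), the SG lies in a closed disk or half-plane bounded by $\Gamma_z$. A point of $\Gamma_z$ outside $\overline{\operatorname{SG}}(\mathcal R)$ is thus connected to infinity in the complement of that set. So the patch adds no point of $\Gamma_z$.

**Keeping $X$ inside $\mathcal S$.** Under the additional assumptions we may take $\sigma(b-a)\ge0$. A point $D+\sigma/w$ belongs to $\mathcal S$ exactly when
$$ab|w|^2+\sigma(b-a)\operatorname{Re}w\ge1.\tag{15}$$
The left side is nondecreasing in $\operatorname{Re}w\ge0$ and in $|\operatorname{Im}w|$, and the inequality is strict at $\kappa+j\beta$. Choose $\varepsilon>0$ so small that $\beta'=\beta(1-\varepsilon)-4\varepsilon$ is positive and $\kappa+j\beta'$ satisfies (15). Take $\gamma=\varepsilon$, $p_i=\varepsilon2^{-i}$, and $N$ with $ab(\varepsilon N/2)^2\ge1$.

If $|\omega-1|\le\varepsilon$, then $\operatorname{Re}w(j\omega)\ge\kappa$, and $\operatorname{Im}w(j\omega)\ge\beta'$ by (7). For all other $\omega\ge0$ we have $|\Omega|\ge\varepsilon$, so $\operatorname{Re}w(j\omega)\ge\varepsilon N/2$. In both cases (15) holds. The Nyquist curve thus lies in $\mathcal S$, and convexity of $L(\mathcal S)$ gives $X\subseteq\mathcal S$. ∎

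## Appendix C: Proof of Theorem 3

The BLS is stable by Routh's criterion. The point $G(j)$ lies on the circle with diameter $[0,1]$, and hence in $\mathcal S$. For $a>0$, Corollary 1 gives
$$\|\mathcal R\|^2\ge\frac{\theta_*}5\ge\frac{2\pi a}{5(2\pi+4)}\ge\frac a9.$$

Since $R=0$, the choice of minimal realization is immaterial. We use (8) with $N=p_1=1$, $\kappa=\sigma=-1$, $\beta=\gamma=2$ and $D=0$, for which (9) still holds. It suffices to prove the upper bound on a single flow interval $[0,T]$ that starts from the zero state. There, stability gives $\|\eta\|\le c\|u\|$, and boundedness of the impulse response gives $\int_{\mathcal W}\eta^2\le c\delta^2\|u\|^2$.

Put $g=y(u-y)$. By (8) and (9),
$$g=-2\eta(\dot\eta+n)=-\dot V-2n^2.$$
Outside $\mathcal W$ we have $Q=g+au(u-y)\ge0$. Estimating $[g]_-$ separately on and off $\mathcal W$ gives
$$\Lambda:=\int[g]_-\,dt\le c(a+\delta)\|u\|^2.$$
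Since $\int g\le-2\|n\|^2$, we get $2\|n\|^2\le\Lambda$ and $\int|g|\le2\Lambda$. Therefore
$$\int|\eta\dot\eta|\,dt\le\Lambda+\|\eta\|\|n\|.$$

Split $[0,T]$ into an initial piece shorter than $2\pi$, followed by pieces of length $2\pi$. On the initial piece, $\min\eta^2=0$. Over any other piece $I$, the increment of $Y$ has modulus at most $\int_I|n|$. Since $\frac d{dt}\operatorname{Im}Y=\operatorname{Re}Y=\eta-n$, this gives $|\int_I\eta|\le2\int_I|n|$. Hence $\min_I\eta^2\le\frac2\pi\int_In^2$.

On every piece, $\max\eta^2\le\min\eta^2+2\int|\eta\dot\eta|$. Summing over the pieces,
$$\|\eta\|^2\le4\|n\|^2+4\pi\big(\Lambda+\|\eta\|\|n\|\big).$$
Thus $\|y\|^2=\|\eta\|^2\le c\Lambda$. ∎

## Appendix D: Proof of Theorem 4

Let $F(Y)=\max(|\operatorname{Re}Y|-\sqrt N|\operatorname{Im}Y|,0)^2$. On the unit circle, $F\le1$, and $F=0$ unless $|\tan\arg Y|<N^{-1/2}$. Hence $\bar F\le N^{-1/2}$. Choose $\zeta>0$ such that $\zeta$, $\zeta\delta$ and $2c_F\zeta$ are all at most $1/N$, and put $p_i=\zeta2^{-i}$. The BLS is
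$$\dot Y_i=(j-p_i)Y_i+p_iu\quad(i=1,\dots,N),\qquad\dot r=-r+u,$$
$$Y=\frac1N\sum_iY_i,\qquad y=\operatorname{Im}Y+\frac{25}Nr.$$
Its transfer function is $G=G_0+\frac{25}{N(s+1)}$, where
$$G_0(s)=\frac1N\sum_i\frac{p_i}{(s+p_i)^2+1}=\frac{K(s-j)-K(s+j)}{2j},\qquad K(s)=\frac1N\sum_i\frac{p_i}{s+p_i}.$$
It has $2N+1$ distinct stable poles, so the realization is minimal.

**Part i).** By (7), $|\operatorname{Re}G_0(j\omega)|\le4/N$. For $\omega\ge2$ we also have $|G_0(j\omega)|\le\zeta/(\omega^2-1)\le2/(N(1+\omega^2))$. Using the first bound for $\omega\le2$ and the second for $\omega\ge2$ gives the lower estimate in
$$\frac1{N(1+\omega^2)}\le\operatorname{Re}G(j\omega)\le\frac{29}N.\tag{16}$$
The upper estimate follows from the first bound.

Since $G$ is stable and strictly proper, (16) gives $|G|^2\le\bar k\operatorname{Re}G$ on the imaginary axis for some finite $\bar k$. So $X$ lies in the stated disk. Finally, $K(0)=1$ and $\operatorname{Re}K(2j)\le\zeta^2/4$, whence
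$$\operatorname{Im}G(j)\le-\frac12+\frac{\zeta^2}8-\frac{25}{2N}\le-\frac12.$$

**Part ii).** Each of the flow conditions in the statement implies $uy\ge0$. As $R=0$, it suffices to consider one flow interval $[0,T]$ that starts from the zero state, with $\|u\|=1$. Integrating the derivative of $|Y_i|^2$ gives
$$\|Y_i\|^2+\frac{|Y_i(T)|^2}{2p_i}=\langle u,\operatorname{Re}Y_i\rangle.$$
Therefore $\|Y_i\|\le1$, and by convexity,
$$\|Y\|^2\le\langle u,\operatorname{Re}Y\rangle,\qquad|Y(T)|^2\le\zeta,\qquad\|\dot Y-jY\|\le\zeta.\tag{17}$$

Extend $u$ by zero. Parseval's identity and (16) give $\langle u,y\rangle\le29/N$. On $\mathcal W$ we have $|Y|\le\zeta\sqrt\delta$, so the norm of $Y$ on $\mathcal W$ is at most $1/N$. Also $\|r\|\le1$. Since $uy\ge0$ outside $\mathcal W$, we get $\int[uy]_-\le26/N$. It follows that
$$\int|uy|\,dt\le\frac{81}N,\qquad\int|u\operatorname{Im}Y|\,dt\le\frac{106}N.$$

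Lemma 2 and (17) give $\int F(Y)\le N^{-1/2}\|Y\|^2+1/N$. Pointwise,
$$u\operatorname{Re}Y\le\sqrt N\,|u\operatorname{Im}Y|+|u|\sqrt{F(Y)}.$$
Integrating, and using (17) and the Cauchy–Schwarz inequality, we obtain
$$\|Y\|^2\le107N^{-1/2}+N^{-1/4}\|Y\|.$$
Hence $\|Y\|\le11N^{-1/4}$, and $\|y\|\le\|Y\|+25/N\le36N^{-1/4}$. ∎
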